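# Distributed Least Squares Attains the Maximum Capability of Distributed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of stochastic plants that share an unknown parameter in $\mathbb R^m$, act on each other along one graph, and exchange messages along another. The regressors may grow like the $b$-th power of the outputs. We show that every such network has a critical exponent $b^*>1$. For $b<b^*$, the certainty-equivalence regulator built on the distributed least squares (LS) of Xie, Zhang and Guo is stable and optimal without any excitation, and its regret is polylogarithmic under Gaussian noise. For $b>b^*$, there are systems that no distributed feedback can stabilize, even with messages of unlimited size. We characterize $b^*$ by a scalar recursion when $m=1$, and we determine exactly which networks have the same exponent as a single plant. For every fixed network, $b^*=1+\gamma(\log m)/m+O(1/m)$, where $\gamma$ is a computable rational invariant of the two graphs.

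## I. Introduction

A main reason to analyze distributed estimators without independence or stationarity is to use them inside feedback loops. Xie, Zhang and Guo [1] extended the Lai–Wei theory of LS [2] to a diffusion algorithm with arbitrary adapted regressors. Their regret bound assumes that $\varphi_{k,i}^\top P_{k,i}\varphi_{k,i}$ is bounded, which is not known in advance when the estimates generate the inputs. The recent extension [3] also leaves distributed adaptive control to future work.

For a single plant, the closed loop is much better understood. The LS self-tuning regulator was proved stable and optimal in [4], [5]. Guo [6] then found that, with one unknown parameter and a nonlinearity of growth $|y|^b$, LS stabilizes the plant when $b<4$, whereas no feedback suffices in general when $b\ge4$. A polynomial criterion for sums of powers was established in [7], [8]. Recent work treats unknown input gains [9] and nonlinear parameterizations [10].

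For networks, Yu, Ho and Wierman [11] stabilize unknown linear systems under communication delays. Li and Shi [12] study the capability of feedback under nonparametric uncertainty. Their sharp threshold is a worst case over interaction graphs, and attaining it uses either global information or a complete max-consensus between successive samples. They note the difficulty of finding the threshold of a given graph, and propose parametric networks as a link between distributed estimation and distributed control.

In this paper we treat parametric networks with one exchange of messages per sample and with arbitrary, given graphs. The results have three main features.

- We close the loop around the algorithm of [1]. The regulator needs no excitation, probing signal, parameter bound or knowledge of $b$.
- Its critical exponent equals that of the class of all distributed feedback laws.
- We determine how this exponent depends on the network. For example, take one parameter and a communication ring of 30 nodes. Then $b^*=4$ if each plant drives the next one, but $b^*=1.1\cdot11^{1/10}\approx1.398$ if each plant drives the next but one.

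Section II describes the model and the regulator. Section III states the results, Section IV proves them, and Section V concludes.

## II. Problem Formulation

### A. Basic Notations

We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$. Symmetric matrices are compared in the positive semidefinite order. A maximum over the empty set is $0$. Positive constants $c,C$ may change from line to line, and in almost sure statements they may depend on the sample path. For real $L>0$, put

$$
\kappa(L)=\min_{\lambda>1}\frac{\lambda}{1-\lambda^{-L}}=\Big(1+\frac1L\Big)(1+L)^{1/L}. \tag{1}
$$

The minimum is attained at $\lambda=(1+L)^{1/L}$. The function $\kappa$ is decreasing, $\kappa(1)=4$, and $\log\kappa(L)=(\log L)/L+O(1/L)$ as $L\to\infty$.

### B. Graph Theory

There are two graphs on the nodes $\{1,\dots,n\}$.

The *communication graph* $\mathcal G$ is undirected and connected. Its distance is $d(i,j)$ and its diameter is $D$, with $D=1$ if $n=1$. The weight matrix $\mathcal A=\{a_{ij}\}$ is symmetric and doubly stochastic, and $a_{ij}>0$ exactly when $d(i,j)\le1$.

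The *physical graph* $\mathcal H$ is directed and may have loops. An arc $j\to i$ means that the output of node $j$ may enter the regressor of node $i$. We assume that $\mathcal H$ has a directed cycle, possibly a loop. A *walk* is a sequence of nodes $i_0\to i_1\to\cdots$ in $\mathcal H$.

Define

$$
(s,j)\prec(k,i)\iff s<k\ \text{ and }\ d(i,j)\le k-s. \tag{2}
$$

This says that the data of step $s$ at node $j$ can reach node $i$ before it acts at time $k$. The relation is transitive by the triangle inequality. Along a walk, we abbreviate $(s,i_s)\prec(t,i_t)$ to $s\prec t$. This always holds when $t-s\ge D$. A *chain* is a set of indices totally ordered by $\prec$.

### C. System Model

Node $i$ obeys

$$
y_{k+1,i}=\varphi_{k,i}^\top\theta+u_{k,i}+w_{k+1,i},\qquad k\ge0, \tag{3}
$$

where $\theta\in\mathbb R^m$ is unknown. As in [1], each node measures its own scalar output and its own regressor. Let $Y_k$ and $W_k$ collect the outputs and the noises, with $Y_0$ deterministic. The goal is to track bounded deterministic signals $y^*_{k,i}$. The closed loop is *stable* if $\sum_{k\le t}\|Y_k\|^2=O(t)$ a.s.

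A *distributed feedback law* chooses $u_{k,i}$ as a Borel function of

- the outputs $y_{s+1,j}$ with $(s,j)\prec(k,i)$;
- all regressors $\varphi_{s,j}$ with $s\le k$;
- a common random seed, independent of $\theta$ and of the noise.

The law may depend on the graphs, on $Y_0$, and on the whole model except $\theta$. This class contains every protocol with one exchange per step, whatever the size of its messages. Giving each node all the regressors only strengthens the impossibility results below.

### D. Distributed LS Regulator

**Algorithm 1.** Node $i$ starts from any deterministic $\theta_{0,i}\in\mathbb R^m$ and $P_{0,i}>0$, and repeats the following steps.

1. *Control:* $\quad u_{k,i}=y^*_{k+1,i}-\varphi_{k,i}^\top\theta_{k,i}$.

2. *Adapt:*
$$
\bar P_{k+1,i}^{-1}=P_{k,i}^{-1}+\varphi_{k,i}\varphi_{k,i}^\top,\qquad
\bar\theta_{k+1,i}=\theta_{k,i}+\bar P_{k+1,i}\varphi_{k,i}\big(y_{k+1,i}-u_{k,i}-\varphi_{k,i}^\top\theta_{k,i}\big).
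$$

3. *Combine:*
$$
P_{k+1,i}^{-1}=\sum_j a_{ij}\bar P_{k+1,j}^{-1},\qquad
\theta_{k+1,i}=P_{k+1,i}\sum_j a_{ij}\bar P_{k+1,j}^{-1}\bar\theta_{k+1,j}.
$$

Steps 2 and 3 are the estimator of [1], applied to the observations $y_{k+1,i}-u_{k,i}$.

## III. The Main Results

### A. Some Preliminaries

Put $\bar w_k=1+\max_{1\le s\le k}\|W_s\|$.

**Assumption 3.1.** Each $\{w_{k,i},\mathcal F_k\}$ is a martingale difference sequence, and $\sup_k\mathbb E[|w_{k+1,i}|^\beta\mid\mathcal F_k]<\infty$ a.s. for some $\beta>2$.

**Assumption 3.2.** Each $\varphi_{k,i}$ is $\mathcal F_k$-measurable, and for an exponent $b>0$,

$$
\|\varphi_{k,i}\|\le C\Big(\bar w_k+\max_{s\le k,\ j\to i}|y_{s,j}|\Big)^b\quad\text{for all }k,i,\ \text{a.s.}
$$

The impossibility results use a smaller class. A *$b$-system* has $\varphi_{k,i}=f_{k,i}(Y_k)$, where $f_{k,i}$ is a known Borel function of the coordinates $y_j$ with $j\to i$, and

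$$
\|f_{k,i}(y)\|\le\max_{j\to i}|y_j|^b.
$$

It is *time-invariant* if $f_{k,i}$ does not depend on $k$.

We now define the critical exponent. The definition involves neither probability nor a controller. For a walk and vectors $\psi_0,\dots,\psi_N\in\mathbb R^m$, put

$$
\eta_t=\Big[1+\psi_t^\top\Big(I+\sum_{s\prec t}\psi_s\psi_s^\top\Big)^{-1}\psi_t\Big]^{1/2}. \tag{4}
$$

This measures the prediction error at step $t$, given the data that have had time to arrive. The plant can turn an error of size $\eta_t$ into a regressor of size $\eta_t^b$ at the next node.

**Definition 3.1.** A *$(b,R)$-cascade* is a finite walk together with vectors satisfying

$$
\|\psi_0\|\le R,\qquad\|\psi_{t+1}\|\le R\,\eta_t^b.
$$

An exponent $b>0$ is *subcritical* if there is $K_0$ such that, for all $R\ge e$, every $(b,R)$-cascade satisfies $\max_t\|\psi_t\|\le R^{K_0}$. The supremum of the subcritical exponents is denoted by $b^*=b^*(\mathcal G,\mathcal H,m)$.

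Since $\eta_t\ge1$, every positive $b<b^*$ is subcritical. The next notion describes infinite cascades along the coordinate axes.

**Definition 3.2.** A *$b$-escape* consists of an infinite walk, colors $c_t\in\{1,\dots,m\}$, and numbers $g_t>0$, such that:

1. $g_t\ge c\lambda^t$ for some $c>0$ and $\lambda>1$;
2. the ratios $g_{t+1}/g_t$ lie in a compact subset of $(0,b)$;
3. $g_{t+1}\le b(g_t-g_s)$ whenever $s\prec t$ and $c_s=c_t$.

A $b$-escape is also an escape for every larger exponent.

Finally, we need two invariants of $(\mathcal G,\mathcal H)$. Let $\ell\le D$ be the least positive integer such that $d(i_0,i_\ell)\le\ell$ for every walk with $\ell$ arcs. Let

$$
\gamma=\lim_{N\to\infty}\frac1N\ \min_{i_0\to\cdots\to i_{N-1}}\ \max\{|S|:S\text{ is a chain}\}. \tag{5}
$$

Lemma 4.5 shows that this limit exists and is a computable rational number in $[1/D,1]$.

### B. Theoretical Results

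**Theorem 3.1.** Let Assumptions 3.1 and 3.2 hold with $b<b^*$. There is $K=K(\mathcal G,\mathcal H,m,b)$ such that, for every $\theta$ and all initial conditions, Algorithm 1 gives

$$
\sum_{i=1}^n\sum_{k=0}^t\big(y_{k+1,i}-y^*_{k+1,i}-w_{k+1,i}\big)^2=O\big((\bar w_{t+1}+\log t)^K\big)\quad\text{a.s.} \tag{6}
$$

If $\beta>K$, the closed loop is stable, and it is optimal in the sense that

$$
\frac1t\sum_{k=1}^t\big[(y_{k,i}-y^*_{k,i})^2-w_{k,i}^2\big]\to0\quad\text{a.s., for every }i.
$$

For bounded or i.i.d. Gaussian noise, the right side of (6) is $O(\log^Kt)$.

**Theorem 3.2.** Let $\theta\sim N(0,I)$ be independent of the noise.

1. Let $b>b^*$. There are a $b$-system and an i.i.d. symmetric noise with all moments finite such that, for every $Y_0$ and every distributed feedback law,
$$
\limsup_{k\to\infty}\frac{\log\|Y_k\|}{\log k}=\infty\quad\text{a.s.}
$$
There is also a $b$-system with i.i.d. standard Gaussian noise for which the same holds with $\log\log k$ in the denominator.

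2. Suppose that a $b$-escape exists, and let the noise be i.i.d. standard Gaussian. For each $\varepsilon>0$ there are a time-invariant $b$-system, an initial state $Y_0$ and $\lambda>1$ such that every distributed feedback law satisfies
$$
\mathbb P\big(\|Y_k\|\ge\exp(\lambda^k)\text{ for all }k\big)\ge1-\varepsilon.
$$

Thus $b^*$ is the threshold for stabilization under noise with all moments finite. It is also the threshold for polylogarithmic regret under Gaussian noise. Algorithm 1 attains both. The next theorem evaluates $b^*$.

**Theorem 3.3.**

1. There is $c=c(\mathcal G,\mathcal H)$ such that, for all $m$,
$$
\max\{\kappa(m)^\gamma,\ \kappa(m\ell)\}\ \le\ b^*\ \le\ \kappa\big(\max\{m,\ m/\gamma-c\}\big). \tag{7}
$$
In particular, $b^*>1$, and
$$
b^*=1+\gamma\,\frac{\log m}{m}+O\Big(\frac1m\Big)\qquad(m\to\infty).
$$

2. The equality $b^*=\kappa(m)$ holds if and only if
$$
d(i,j)\le1\ \text{ for every arc }j\to i\text{ on a directed cycle of }\mathcal H. \tag{8}
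$$

3. If $\mathcal H$ contains all arcs and loops, then $\kappa(mD)\le b^*\le\kappa(mD/3)$.

4. If $m=1$, then $b^*$ is the least $b>0$ for which the recursion
$$
g_0=1,\qquad g_{t+1}=b\Big(g_t-\max_{s\prec t}g_s\Big) \tag{9}
$$
stays positive along some infinite walk.

An escape exists at each of the upper bounds in parts 1 and 3. A $b^*$-escape exists if $m=1$ or if (8) holds.

The three theorems together give the following statement, which includes the critical value.

**Corollary 3.1.** Suppose that $m=1$ or that (8) holds, and let the noise be i.i.d. standard Gaussian. Every time-invariant $b$-system can be stabilized by distributed feedback, for all $\theta$ and $Y_0$, if and only if $b<b^*$. In that case Algorithm 1 stabilizes all of them.

**Remark 3.1.** Since $b^*>1$, Theorem 3.1 covers linear growth on every network. This includes coupled ARX plants with unit input gain and minimum-phase input polynomials. Their past inputs satisfy Assumption 3.2 with $b=1$ once the loops are included in $\mathcal H$.

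**Remark 3.2.** For $n=m=1$ we recover the exponent $4$ of [6]. The single-node value $\kappa(m)$ is what the polynomial of [7] gives when its $m$ exponents coalesce. Condition (8) says that the network keeps this value exactly when messages keep pace with the plant along every physical cycle. It resembles the conditions under which decentralized linear control with a known model is tractable [13], [14].

**Remark 3.3.** Let $m=1$ and let $\mathcal G$ be a ring. If $\mathcal H$ consists of the arcs $j\to j+1$ modulo $n$, then $b^*=4$. If it consists of the arcs $j\to j+2$, then $\ell=\lceil n/3\rceil$, and $s\prec t$ forces $t-s\ge\ell$. Hence (7) and Lemma 4.6 give $b^*=\kappa(\lceil n/3\rceil)$.

## IV. Proofs of the Main Results

### A. Proof of Theorem 3.1

Put $\tilde\theta_{k,i}=\theta-\theta_{k,i}$ and $r_t=e+\sum_i\sum_{k\le t}\|\varphi_{k,i}\|^2$. We use the following published result, which requires no excitation.

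**Lemma 4.1** ([1, Theorem 3.1 and Lemma 4.4]). Under Assumption 3.1, for any adapted regressors,

$$
\sum_i\tilde\theta_{t+1,i}^\top P_{t+1,i}^{-1}\tilde\theta_{t+1,i}
+\sum_i\sum_{k=0}^t\frac{(\varphi_{k,i}^\top\tilde\theta_{k,i})^2}{1+\varphi_{k,i}^\top P_{k,i}\varphi_{k,i}}=O(\log r_t)\quad\text{a.s.}
$$

*Proof of Theorem 3.1.* Let $a^{(l)}_{ij}$ denote the entries of $\mathcal A^l$. Iterating Algorithm 1 gives

$$
P_{k,i}^{-1}=\sum_ja^{(k)}_{ij}P_{0,j}^{-1}+\sum_{s<k}\sum_ja^{(k-s)}_{ij}\varphi_{s,j}\varphi_{s,j}^\top.
$$

Let $a$ be the least positive entry of $\mathcal A$. Since the diagonal is positive, $a^{(l)}_{ij}\ge a^D$ when $d(i,j)\le l\le D$. For $l>D$, the entries of $\mathcal A^l$ are convex combinations of entries of $\mathcal A^D$, so the same bound holds. Hence

$$
P_{k,i}^{-1}\ge c\,\Gamma_{k,i},\qquad
\Gamma_{k,i}=I+\sum_{(s,j)\prec(k,i)}\varphi_{s,j}\varphi_{s,j}^\top. \tag{10}
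$$

Put $\eta_{k,i}=(1+\varphi_{k,i}^\top\Gamma_{k,i}^{-1}\varphi_{k,i})^{1/2}$. The closed loop is

$$
y_{k+1,i}-y^*_{k+1,i}-w_{k+1,i}=\varphi_{k,i}^\top\tilde\theta_{k,i}. \tag{11}
$$

Lemma 4.1, (10) and the Schwarz inequality give, with $C$ independent of $t$,

$$
|y_{s+1,j}|\le C(\bar w_{t+1}+\log r_t)\,\eta_{s,j},\qquad s\le t.
$$

Set $R=C(\bar w_{t+1}+\log r_t)^b\ge e$, with $C$ sufficiently large. By Assumption 3.2, for each $(k,i)$ with $k\le t$, either $\|\varphi_{k,i}\|\le R$, or

$$
\|\varphi_{k,i}\|\le R\,\eta_{s,j}^b\quad\text{for some }s<k\text{ and }j\to i.
$$

Follow the second alternative backwards until the first applies. This produces times $k_0<\dots<k_N=k$ and a walk $i_0\to\dots\to i_N=i$. Put $\psi_l=\varphi_{k_l,i_l}$.

If $l'\prec l$ along this walk, then $d(i_{l'},i_l)\le l-l'\le k_l-k_{l'}$, so $(k_{l'},i_{l'})\prec(k_l,i_l)$. Therefore $\eta_{k_l,i_l}$ is at most the quantity $\eta_l$ of (4), and the vectors $\psi_l$ form a $(b,R)$-cascade. Since $b$ is subcritical,

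$$
\max_{k\le t,\ i}\|\varphi_{k,i}\|\le R^{K_0}. \tag{12}
$$

The conditional Borel–Cantelli lemma gives $\bar w_t=O(t^\delta)$ a.s. for every $\delta>1/\beta$. Thus (12) implies $\log r_t=O(\log t+\log\log r_t)$, and so $\log r_t=O(\log t)$.

By (10) and (12), the denominators in Lemma 4.1 are $O(R^{2K_0})$. Together with (11), this proves (6) with $K=2bK_0+1$.

If $\beta>K$, the right side of (6) is $o(t)$. Also $\sum_{k\le t}\|W_k\|^2=O(t)$ a.s. by the martingale strong law. Stability and optimality now follow from the Schwarz inequality. ∎

### B. Proof of Theorem 3.2

We first extract from a large cascade a segment on which the factor $R$ is negligible.

**Lemma 4.2.** Suppose that $b$ is not subcritical. For any $J\ge2$ and $M>1$, there are $\rho\ge1$, a walk $i_{-1},\dots,i_N$ and vectors $\psi_0,\dots,\psi_N$ such that $x_t=\log\|\psi_t\|$ satisfies

$$
J\rho\le x_t\le x_N,\qquad x_0\le(1+2bJ)\rho,\qquad x_N\ge Mx_0, \tag{13}
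$$

$$
x_{t+1}\le\rho+b\log\eta_t,\qquad0\le t<N. \tag{14}
$$

*Proof.* Choose $R\ge e$ and a $(b,R)$-cascade with $\max_tx_t>M(1+2bJ)\rho$, where $\rho=\log R$. End the cascade at a maximizer.

Its first logarithmic norm is at most $\rho$, so there is a last index with $x_t<J\rho$. At that index, $\eta_t\le1+e^{J\rho}\le e^{2J\rho}$. The next logarithmic norm is therefore at most $(1+2bJ)\rho$.

Renumber this last index as $-1$, and discard all vectors with negative indices. Discarding vectors can only increase the remaining $\eta_t$, so (14) holds. ∎

The next lemma adapts the conditional Gaussian method of [6], [7] to the information pattern (2).

Let $w_{k,i}=\xi_{k,i}+\zeta_{k,i}$, where the $\xi_{k,i}$ are i.i.d. standard Gaussian. Assume that $\theta\sim N(0,I)$, the array $\xi$, the array $\zeta$ and the seed are independent. Let $\mathcal B_\tau$ be generated by the seed, the whole array $\zeta$, and $Y_0,\dots,Y_\tau$.

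**Lemma 4.3.** Consider a $b$-system under any distributed feedback law. Fix times $\tau\le k$, a node $i$, and deterministic vectors $v_{s,j}$ for $\tau\le s\le k$ and $1\le j\le n$. Let $E\in\mathcal B_\tau$ be an event on which $I+\sum_{s<\tau}\sum_j\varphi_{s,j}\varphi_{s,j}^\top\le BI$ for a constant $B$. Put

$$
\Gamma=BI+\sum_{s\ge\tau,\ (s,j)\prec(k,i)}v_{s,j}v_{s,j}^\top.
$$

Let $E'$ be the event that $\varphi_{s,j}=v_{s,j}$ for all $\tau\le s\le k$ and all $j$. Then, for $z>0$,

$$
\mathbb P\big(E\cap E'\cap\{|y_{k+1,i}|<z\}\big)\le\frac{z\,\mathbb P(E)}{(1+v_{k,i}^\top\Gamma^{-1}v_{k,i})^{1/2}}.
$$

*Proof.* By Bayes' formula, given $\mathcal B_\tau$, the parameter is Gaussian with inverse covariance $I+\sum_{s<\tau}\sum_j\varphi_{s,j}\varphi_{s,j}^\top$. The variables $\xi_{s+1,j}$ with $s\ge\tau$ are independent of $\theta$ and $\mathcal B_\tau$ jointly.

Define $Z_{s,j}=v_{s,j}^\top\theta+\xi_{s+1,j}$ on the whole probability space. Let $\mathcal B'$ be generated by $\mathcal B_\tau$ and those $Z_{s,j}$ with $s\ge\tau$ and $(s,j)\prec(k,i)$.

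On $E'$ we have $y_{s+1,j}=Z_{s,j}+u_{s,j}+\zeta_{s+1,j}$. By induction on time and transitivity of $\prec$, the variable $u_{k,i}+\zeta_{k+1,i}$ agrees on $E'$ with a $\mathcal B'$-measurable variable $U$. The probability in question is therefore at most $\mathbb P(E\cap\{|Z_{k,i}+U|<z\})$.

Given $\mathcal B'$, the variable $Z_{k,i}$ is Gaussian, and on $E$ its variance is at least $1+v_{k,i}^\top\Gamma^{-1}v_{k,i}$. Bounding its density by its maximum proves the claim. ∎

*Proof of part 1.* Fix $b_0\in(b^*,b)$ and put $\epsilon=(1/b_0-1/b)/2$. Consider the segments given by Lemma 4.2 for the exponent $b_0$, and put $z_t=e^{x_t/b}$. For large $J$, (13) and (14) give

$$
\log\eta_t\ge\frac{1-1/J}{b_0}\,x_{t+1}\ge1,\qquad
\frac{z_{t+1}}{\eta_t}\le e^{-\epsilon x_{t+1}}\qquad(t<N). \tag{15}
$$

Suppose that $\nu$ indices $t<N$ in one residue class modulo $D$ satisfy $x_t\le x$. They form a chain. Telescoping the determinant lemma over them gives

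$$
e^{2\nu}\le\prod\eta_t^2\le\det\Big(I+\sum\psi_t\psi_t^\top\Big)\le(1+\nu e^{2x})^m.
$$

Hence, for $x\ge1$, at most $Cx$ indices satisfy $x_t\le x$, where $C$ depends only on $m$ and $D$. Since every $x_t\ge J$, it follows that

$$
N\le Cx_N,\qquad\sum_{t=0}^Ne^{-\epsilon x_t}\to0\ \text{ as }J\to\infty,\text{ uniformly over the segments.} \tag{16}
$$

*The system.* We construct it in stages $q=1,2,\dots$. Stage $q$ occupies the times $T_{q-1}\le k<T_q$. Take $T_0=3$, and let $f_{k,i}=0$ for $k<T_0$.

All functions of the earlier stages will be bounded, so

$$
B_q=1+\sum_{k<T_{q-1}}\sum_j\sup_y\|f_{k,j}(y)\|^2
$$

is a finite deterministic number. By (16), we can choose a segment with $M=q^2+1$ and $J$ so large that (15) holds and

$$
x_0\ge\log T_{q-1},\qquad\sqrt{B_q}\,\sum_te^{-\epsilon x_t}\le2^{-q}.
$$

We suppress the dependence of this segment on $q$.

Put $p_q=(2z_0)^{-q}$. Stage $q$ consists of $\lceil2q/p_q\rceil$ consecutive slots, each of length $N$. In a slot starting at time $k$, set

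$$
f_{k+t,i_t}(y)=\psi_t\,\mathbf 1\{|y_{i_{t-1}}|\ge z_t\},\qquad0\le t<N,
$$

and set all other functions to zero. Since $\|\psi_t\|=z_t^b$, this is a $b$-system.

Let the $\zeta_{k,i}$ be i.i.d. with the following mixture law. With probability $p_q$, take $\pm z_0$ from stage $q$, with a fair sign. With the remaining probability, take $0$. All moments are finite, because $p_qz_0^\beta\le2^{-q}$ for $q\ge\beta$.

*Every late stage produces a large output.* At the start $k$ of a slot, $y_{k,i_{-1}}$ is the sum of $\zeta_{k,i_{-1}}$ and a remainder. The first term is independent of the remainder and of the earlier outputs. By symmetry, $|y_{k,i_{-1}}|\ge z_0$ has conditional probability at least $p_q/2$. Thus all regressors of stage $q$ vanish with probability at most $e^{-q}$.

Let $E_\tau\in\mathcal B_\tau$ be the event that the first nonzero regressor of the stage occurs at time $\tau=k+t_0$, in the slot starting at $k$. For $t_0\le t<N$, consider the event that $E_\tau$ occurs, that $\psi_{t_0},\dots,\psi_t$ all appear in this slot, and that $|y_{k+t+1,i_t}|<z_{t+1}$.

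Lemma 4.3 applies with $B=B_q$, and $\Gamma\le B_q(I+\sum_{s\prec t}\psi_s\psi_s^\top)$. By (15), this event has probability at most

$$
\mathbb P(E_\tau)\sqrt{B_q}\,e^{-\epsilon x_{t+1}}.
$$

Sum over $t$ and $\tau$. Outside an event of probability at most $e^{-q}+2^{-q}$, some output at a time in $(T_{q-1},T_q]$ has modulus at least $z_N=e^{x_N/b}$. By the Borel–Cantelli lemma, this happens for all large $q$, a.s. On the other hand, $x_N\ge q^2x_0$, so

$$
\log T_q=O(qx_0+\log x_N)=o(x_N).
$$

This proves the first assertion.

For Gaussian noise, take $\zeta=0$ and $p_q=\mathbb P(|\xi_{1,1}|\ge z_0)$. Each slot is again triggered with conditional probability at least $p_q/2$, now by $\xi$. Since $\log(1/p_q)=O(z_0^2)$, we obtain $\log\log T_q=O(x_0+\log x_N)=o(x_N)$. The rest of the proof is unchanged. ∎

*Proof of part 2.* Multiply the sequence $g_t$ of the escape by a large constant $X$. It remains an escape. Put $\hat g_t=g_t-g_{t+1}/b$. There is $\delta>0$, independent of $X$, such that

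$$
\hat g_t\ge\delta g_t,\qquad g_{t+1}\ge\delta g_t.
$$

Moreover, $g_s\le\hat g_t$ whenever $s\prec t$ and $c_s=c_t$.

Let $F(x)=x-x^\alpha$, where $\alpha\in(0,1)$ is so small that $\delta^\alpha(1+1/b)-1\ge1/(2b)$. The function $F$ is nonnegative and increasing on $[1,\infty)$. Take $X$ so large that all $\hat g_t\ge1$, and put $x_t=F(g_t)$. Then

$$
x_t-F(\hat g_t)-\frac{x_{t+1}}b=\hat g_t^\alpha-g_t^\alpha+\frac{g_{t+1}^\alpha}b\ge\frac{g_t^\alpha}{2b}. \tag{17}
$$

Put $\psi_t=e^{x_t}e_{c_t}$ and $z_t=e^{x_t/b}$. Define the *level* of node $i$ at the state $y$ as the largest $t\ge1$ such that

$$
i_t=i\quad\text{and}\quad|y_{i_{t-1}}|\ge z_t,
$$

or as $0$ if there is no such $t$. Levels are finite because $z_t\to\infty$. Set $f_i(y)=\psi_t$ at level $t\ge1$, and $f_i(y)=0$ at level $0$. This is a time-invariant $b$-system.

Let $\Lambda_k$ be the highest level in the network at time $k$, and choose $Y_0$ with $\Lambda_0\ge1$. If $\Lambda_k$ is not strictly increasing, then for some $k<t$,

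$$
\Lambda_0<\dots<\Lambda_k=t,\qquad|y_{k+1,i_t}|<z_{t+1}. \tag{18}
$$

For a given $t$, there are at most $t(t+1)^{nt}$ choices of $k$ and of the levels of all nodes at times $0,\dots,k$. Fix one such choice. It determines all regressors up to time $k$.

A level $s\ge1$ occurring at a time $k'<k$ is located at node $i_s$ and satisfies $s\le t-(k-k')$. Hence $(k',i_s)\prec(k,i_t)$ implies $s\prec t$. Apply Lemma 4.3 with $\tau=0$ and $B=1$. The matrix $\Gamma$ is diagonal, and its entry in position $c_t$ is at most

$$
1+nk\,e^{2F(\hat g_t)}\le nt\,e^{2F(\hat g_t)}.
$$

By (17), the probability that (18) ever occurs is at most

$$
\sum_{t\ge1}t(t+1)^{nt}\sqrt{nt}\,\exp\Big(-\frac{g_t^\alpha}{2b}\Big).
$$

Since $g_t\ge cX\lambda^t$, this sum is below $\varepsilon$ for large $X$. Outside this event, $\Lambda_k\ge k+1$ for all $k$. Increasing $X$ if necessary, we get $\|Y_k\|\ge z_{\Lambda_k}\ge\exp(\lambda^k)$. ∎

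### C. Proof of Theorem 3.3

The lower bounds rest on the following inequality. Where the classical analysis [2] uses the potential $\log\det V$, it uses $\log\det(\log V)$.

**Lemma 4.4.** For a segment as in Lemma 4.2 and a chain $S\subset\{0,\dots,N-1\}$, there are numbers $\delta_t\ge0$, $t\in S$, such that

$$
\log\eta_t\le x_t(1-e^{-\delta_t})+2\rho,\qquad
\sum_{t\in S}\delta_t\le m\log\frac{x_N+\log(N+1)}\rho.
$$

*Proof.* For $t\in S$, put

$$
V=e^{2\rho}I+\sum_{s\in S,\ s<t}\psi_s\psi_s^\top,\qquad V'=V+\psi_t\psi_t^\top.
$$

Write their eigenvalues in increasing order as $e^{2\sigma_j}$ and $e^{2\sigma_j'}$, and define

$$
\delta_t=\sum_{j=1}^m\log(\sigma_j'/\sigma_j).
$$

The sum over $t\in S$ telescopes. All the numbers $\sigma_j,\sigma_j'$ lie in $[\rho,\ x_N+\log(N+1)]$, which proves the second inequality.

By interlacing, the intervals $(\sigma_j,\sigma_j')$ are disjoint. Let $U$ be their union and $|U|$ its length. Since $S$ is a chain, $I+\sum_{s\prec t}\psi_s\psi_s^\top\ge e^{-2\rho}V$. Hence

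$$
\log\eta_t\le\rho+\frac12\log\frac{\det V'}{\det V}=\rho+|U|.
$$

We bound the parts of $U$ above and below $x_t$ separately. First,

$$
\int_U2e^{2x}\,dx=\operatorname{Tr}(V'-V)=e^{2x_t},
$$

so the part above $x_t$ has length at most $1/2$. Second, let $u$ be the length of the part below $x_t$. Since $1/x$ is decreasing,

$$
\delta_t=\int_U\frac{dx}x\ge\int_{x_t-u}^{x_t}\frac{dx}x.
$$

Thus $u\le x_t(1-e^{-\delta_t})$, and the first inequality follows. ∎

Along a walk, let the *height* $h(t)$ be the largest size of a chain whose last element is $t$.

**Lemma 4.5.** The limit (5) exists, lies in $[1/D,1]$, and is the minimum cycle mean of a finite directed graph with weights in $\{0,1\}$. Some infinite walk satisfies $h(t)=\gamma t+O(1)$.

*Proof.* We have $h(t)=1+\max_{s\prec t}h(s)$. Indices $s\le t-2D$ may be omitted from this maximum, because $s\prec t-D\prec t$.

Put $\bar h(t)=\max_{s\le t}h(s)$. Its increments are $0$ or $1$, and $h(t)>\bar h(t-D)\ge\bar h(t)-D$. Therefore the state

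$$
\big(i_{t-l},\ \bar h(t)-h(t-l)\big)_{0\le l<2D},
$$

with blanks at negative times, takes finitely many values. This state and the next node $i_{t+1}$ determine both the next state and the increment of $\bar h$.

The reachable states thus form a finite directed graph, weighted by these increments. It has a cycle because $\mathcal H$ does. Let $\gamma_0$ be its minimum cycle mean. Decomposing a path into cycles and a simple path gives $\bar h(t)\ge\gamma_0t-C$ for every walk. A walk that reaches a minimizing cycle and stays on it has $h(t)=\gamma_0t+O(1)$. Hence $\gamma=\gamma_0$.

Finally, $\gamma\ge1/D$ because each residue class modulo $D$ is a chain. ∎

**Lemma 4.6.**

1. If a $b$-escape exists, then $b^*\le b$.
2. Let $L>0$. Suppose that an infinite walk is colored so that $s\prec t$ and $c_s=c_t$ imply $t-s\ge L$. Then a $\kappa(L)$-escape exists.

*Proof.* For part 1, fix $N$ and take $\psi_t=e^{Xg_t}e_{c_t}$ for $t\le N$. The matrix inverted in (4) is diagonal. Its entry in position $c_t$ is at most $(N+1)\exp\{2X(g_t-g_{t+1}/b)\}$, so

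$$
\eta_t\ge e^{Xg_{t+1}/b}/\sqrt{N+1}.
$$

For large $X$, these vectors form a $(b,R)$-cascade with $R=e^{Xg_0}$, and $\|\psi_N\|=R^{g_N/g_0}$. Since $g_N\to\infty$, the exponent $b$ is not subcritical.

For part 2, take $g_t=\lambda^t$ with $\lambda=(1+L)^{1/L}$, and use (1). ∎

*Proof of part 1.* Suppose that $b$ is not subcritical. Take a segment from Lemma 4.2 with $J>2b+2$, and put

$$
b'=\frac b{1-(2b+1)/J}.
$$

We have $\log\eta_t\le x_t+2\rho$ and $x_{t+1}\ge J\rho$, so (14) gives $x_{t+1}\le b'x_t$ for every $t<N$. In particular, $M\le(b')^N$, and hence $N\to\infty$ as $M\to\infty$.

For $t$ in a chain, Lemma 4.4 and (1) improve this bound to

$$
\frac{x_{t+1}}{x_t}\le b'(1-e^{-\delta_t})\le\frac{b'}{\kappa(L)}\,e^{\delta_t/L}\qquad\text{for every }L>0. \tag{19}
$$

First take a largest chain $S\subset\{0,\dots,N-1\}$ and $L=m$. Multiplying the bounds for all $t<N$ gives

$$
\frac{x_N}{x_0}\le(b')^N\kappa(m)^{-|S|}\,\frac{x_N+\log(N+1)}\rho.
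$$

By (13), this implies

$$
\kappa(m)^{|S|}\le(1+2bJ)\big(1+\log(N+1)\big)(b')^N. \tag{20}
$$

Take $N$-th roots, let $M\to\infty$, and then let $J\to\infty$. By (5), $b\ge\kappa(m)^\gamma$.

Next, the $\ell$ residue classes modulo $\ell$ are chains. Apply Lemma 4.4 to each of them, and use (19) with $L=m\ell$ for every $t<N$. This gives (20) with $\kappa(m\ell)^N$ on the left, and so $b\ge\kappa(m\ell)$. Both bounds hold for every $b>b^*$, which proves the lower bound in (7).

For the upper bound, coloring any infinite walk by $t$ modulo $m$ satisfies Lemma 4.6 with $L=m$. Alternatively, color the walk of Lemma 4.5 by $h(t)$ modulo $m$; coloring by height is the device of Mirsky [15]. If $s\prec t$ and the colors agree, then $h(t)-h(s)\ge m$, and so $t-s\ge m/\gamma-c$. Lemma 4.6 completes the proof of (7).

The asymptotic formula follows from (7) and the expansion of $\log\kappa$ after (1). ∎

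*Proof of part 2.* Suppose that (8) holds. A walk uses at most $n-1$ arcs that lie on no directed cycle, because each of them leaves a strongly connected component permanently. Deleting the $D$ indices that follow each such arc leaves a chain. Hence $\gamma=1$, and (7) gives $b^*=\kappa(m)$, with an escape at this value.

Suppose that (8) fails. There is then a walk of period $p\ge2$ with $d(i_{t-1},i_t)\ge2$ whenever $t$ is a positive multiple of $p$. Color it by $t-\lfloor t/p\rfloor$ modulo $m$. The integer $t-\lfloor t/p\rfloor$ repeats only across these arcs, and there $t-1\not\prec t$. Thus $s\prec t$ and $c_s=c_t$ imply

$$
t-s\ge m,\qquad\text{and }\ t-s\ge m+1\ \text{ if }p\mid t. \tag{21}
$$

Let $\lambda=(m+1)^{1/m}$, so that $\kappa(m)(1-\lambda^{-m})=\lambda$. Choose successively

$$
\lambda<\mu_1<\kappa(m)(1-\lambda^{-m-1}),\qquad
\lambda<\mu_{t+1}<\kappa(m)\big(1-\mu_t^{-1}\lambda^{1-m}\big)\quad(1\le t<p).
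$$

Each of these intervals is nonempty. The finitely many strict inequalities remain true when $\kappa(m)$ is replaced by some $b<\kappa(m)$.

Extend $\mu_t$ periodically, and put $g_t=\mu_1\cdots\mu_t$. For $s\prec t$ with $c_s=c_t$, (21) gives $g_s/g_t\le\mu_t^{-1}\lambda^{1-m}$, and $g_s/g_t\le\lambda^{-m-1}$ when $p\mid t$. Hence $g_t$ is a $b$-escape, and $b^*<\kappa(m)$. ∎

*Proof of part 3.* The lower bound follows from (7) and $\ell\le D$.

Let $j_0,j_1,\dots$ be a shortest path between two most distant nodes of $\mathcal G$, and put $p=\lfloor D/2\rfloor+1$. Take the walk $i_t=j_{2(t\bmod p)}$, and color it by $\lfloor t/p\rfloor$ modulo $m$.

Suppose that $s\prec t$ and $c_s=c_t$. Write $t-s=lmp+\Delta$, where $l\ge0$ is an integer and $\Delta=(t\bmod p)-(s\bmod p)$. Then

$$
2|\Delta|=d(i_s,i_t)\le t-s.
$$

This excludes $l=0$ and gives $t-s\ge2mp/3\ge mD/3$. Lemma 4.6 applies. ∎

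*Proof of part 4.* Suppose first that (9) stays positive. Then

$$
g_t=\frac{g_{t+1}}b+\max_{s\prec t}g_s\qquad\text{for all }t.
$$

For $t\ge D$, the index $t-D$ precedes both $t$ and $t+1$. Hence $g_{t+1}>g_{t-D}$ and $g_t\ge(1+1/b)g_{t-D}$. So $g_t$ grows exponentially, and $b>1$ because $g_{t+1}\le bg_t$. Since $g_{t-D}\ge b^{-D}g_t$, we also get

$$
b^{-D}\le g_{t+1}/g_t\le b(1-b^{-D}),\qquad t\ge D.
$$

Dropping the first $D$ terms leaves a $b$-escape, and thus $b\ge b^*$.

It remains to show that (9) has a positive solution at $b=b^*$. Take $b>b^*$, with a segment and $b'$ as in the proof of part 1. For $m=1$,

$$
\log\eta_t\le1+\max\Big\{0,\ x_t-\max_{s\prec t}x_s\Big\}.
$$

Therefore (13) and (14) give

$$
0<x_{t+1}\le b'\Big(x_t-\max_{s\prec t}x_s\Big),\qquad t<N. \tag{22}
$$

Normalize so that $x_0=1$. For $t+D<N$ we have $0\prec t+D$, so (22) gives $x_{t+D}>1$. Hence $(b')^{-D}\le x_t\le(b')^t$.

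Let $b\downarrow b^*$ and $J,M\to\infty$. Then $b'\to b^*$ and $N\to\infty$. A diagonal subsequence yields an infinite walk and a positive sequence $x_t$ satisfying (22) with $b'=b^*$.

Let $g_t$ solve (9) along this walk with $b=b^*$. Suppose inductively that $g_{s+1}/g_s\ge x_{s+1}/x_s>0$ for all $s<t$. Then $g_s/g_t\le x_s/x_t$ for $s<t$, and so

$$
\frac{g_{t+1}}{g_t}=b^*\Big(1-\max_{s\prec t}\frac{g_s}{g_t}\Big)\ge\frac{x_{t+1}}{x_t}>0.
$$

Thus $g_t$ stays positive. By the first paragraph, it also yields a $b^*$-escape. ∎

## V. Concluding Remarks

We have shown that the distributed LS of [1], combined with certainty equivalence, has the same critical growth exponent as the class of all distributed feedback laws. Larger messages and deliberate probing cannot raise this exponent. It is determined by the number of parameters and by how far physical influence can run ahead of communication.

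The exponent $b^*$ is a threshold for a growth class, so an individual system with faster growth may still be stabilizable. The systems in Theorem 3.2 have piecewise constant regressors, and a node learns about other outputs only through regressors and messages.

Some questions remain when $m\ge2$ and (8) fails. We have no closed formula for $b^*$, and we do not decide the case $b=b^*$. For exponents above $b^*$ at which no escape is known, our proof of instability uses time-varying functions and non-Gaussian noise. Under Gaussian noise it excludes only polylogarithmic regret.
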